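\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\md}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\tr}{tr}

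\title{Infinite-Horizon Non-Autonomous Stochastic Recursive Games
and HJBI Equations: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Huang and Wei on zero-sum stochastic
differential games whose payoff solves an infinite horizon BSDE: the lower
value is deterministic and is the unique bounded continuous viscosity solution
of its HJBI equation. The control sets are compact, the dynamics are bounded
and Lipschitz in the state, and the time-dependent discount rate is bounded
away from zero. The generator is Lipschitz, nonincreasing in $y$, and bounded
at $y=z=0$ by a constant plus an integrable function of time.
We enclose the value between two deterministic functions, defined by the payoff
levels that each player can guarantee near a point. One concatenation at a
deterministic time shows that the larger function is a viscosity subsolution
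and the smaller one a supersolution. Comparison then gives determinism,
continuity, existence and uniqueness together. The proof uses no result on
finite horizon games, no change of measure and no regularity estimate for the
payoff, and it does not need the dissipativity assumption of the original
statement.
\end{abstract}

\section{Introduction}

The values of a zero-sum stochastic differential game are described by
Hamilton--Jacobi--Bellman--Isaacs (HJBI) equations. For Elliott--Kalton
strategies this goes back to Fleming and Souganidis \cite{FS}; see also
\cite{Sw}. Buckdahn and Li \cite{BL} treated finite horizon games with a
recursive payoff, given by a backward stochastic differential equation (BSDE)
in the sense of Pardoux and Peng \cite{PP}. Their controls may depend on the
noise before the game starts. The value is then a priori a random variable,
and one has to prove that it is deterministic.

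On an infinite horizon, strict monotonicity of the generator takes the place of
a terminal condition. Bounded solutions of such BSDEs were constructed by
Briand and Hu \cite{BH} and Royer \cite{Ro}, and the corresponding autonomous
control problems and games were studied in \cite{LZ,BLZ}. Huang and Wei
\cite{HW} allowed the coefficients and the discount rate to depend on time.
Their main result \cite[Theorem 3.5]{HW} says that the lower value is
deterministic and is the unique bounded continuous viscosity solution of a
non-autonomous HJBI equation. Luo, Wei and Wen \cite{LWW} have since treated
games with jumps by dynamic programming, under different, time-integrable
bounds on the coefficients.

The proof in \cite{HW} has three layers. The first is a theory of BSDEs with
random terminal time, based on Girsanov transformations, Tanaka's formula and
estimates for the martingale integrand. The second is the finite horizon
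theorem of \cite{BL}. That theorem in turn needs invariance under
Cameron--Martin shifts to obtain determinism, regularity estimates, the dynamic
programming principle, Peng's BSDE method to reach the equation, and a
uniqueness theorem. The third layer lets the horizon tend to infinity in the
games and in the equations.

Our purpose is to prove the same theorem directly. We keep the assumptions of
\cite{HW}, which are {\bf(A3)} and {\bf(H1)}--{\bf(H3)} below (a discount rate
bounded away from zero, bounded Lipschitz dynamics, and a monotone Lipschitz
generator with a bound at the origin), and we omit its dissipativity condition.
Apart from basic It\^o calculus and Lipschitz SDEs, we quote two results: the
Pardoux--Peng existence theorem and the Crandall--Ishii lemma.

Let $W^+(t,x)$ be the infimum of the constants below which the minimizer can
keep the payoff, almost surely, from every random starting point near $(t,x)$.
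Define $W^-$ in the corresponding way for the maximizer. These functions are
deterministic, semicontinuous and enclose the value, all by definition. If a
test function violated the subsolution inequality for $W^+$, an explicit
correction would turn it into a classical supersolution on a thin time strip.
Playing according to it until the end of the strip, the minimizer would
guarantee a level below $W^+$, which is absurd. In the same way $W^-$ is a
supersolution. The comparison principle, which is needed for uniqueness in any
case, now gives $W^+=W^-$. Thus determinism and continuity need no proofs of
their own, and no game is approximated.

Enclosing a value between a subsolution and a supersolution is the idea of the
stochastic Perron method of Bayraktar and S\^irbu \cite{BS}, which descends
from Ishii \cite{Is}. The closest works are those of S\^irbu \cite{Si14,Si15}
on games with feedback strategies and of Bayraktar and Li \cite{BaL} on
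stochastic target games with nonanticipative strategies, all on a finite
horizon. They use directed families of continuous semi-solutions and a Dini
argument, and they either switch strategies at exit times or, in \cite{Si15},
carry an error term along a time grid. What we add is the use of constant
levels on open sets, together with a correction that is global in space. This
removes those steps and applies to the random value of \cite{BL,HW}. Our
countable covering is of the kind used by Bouchard and Touzi \cite{BT}, the
finite-valued reply to the opponent's control goes back to Evans and Souganidis
\cite{ES}, and the comparison proof is the usual doubling of variables
\cite{CIL}.

Section 2 constructs the payoff from a single comparison estimate. Section 3
sets up the game and proves the main theorem, followed by the comparison
principle for the HJBI equation and the result for the upper value.

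\section{Discounted BSDEs on an Infinite Horizon}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\PP)$, and let
$\mathbb F=(\cF_t)_{t\ge0}$ be its augmented natural filtration. Relations
between random variables hold almost surely, and stopping times may be
infinite. We use the following notation.
\begin{itemize}
\item $\DD:=[0,\infty)\times\R^n$ with its relative topology, and
$\langle x\rangle:=(1+|x|^2)^{1/2}$.
\item $L^2_t$: the square integrable $\cF_t$-measurable $\R^n$-valued random
variables.
\item $C_b(\DD)$: the bounded continuous functions on $\DD$.
\item $C^3_{l,b}(\DD)$: the $C^3$ functions with bounded derivatives of orders
one to three.
\end{itemize}

Fix $t\ge0$ and consider the BSDE
\begin{equation}\label{bsde}
Y_s=Y_T+\int_s^Tf(r,Y_r,Z_r)\,\md r-\int_s^TZ_r\,\md B_r,
\qquad t\le s\le T<\infty .
\end{equation}
The discount term is included in the progressively measurable generator $f$,
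on which we make two assumptions.
\begin{itemize}
\item[\bf(F1)] There are $\rho_0>0$ and $L_z\ge0$ such that, whenever
$y\ge y'$,
\[
f(s,y,z)-f(s,y',z')\le-\rho_0(y-y')+L_z|z-z'|.
\]
\item[\bf(F2)] On each bounded time interval, $f$ is uniformly Lipschitz in
$(y,z)$ and $f(\cdot,0,0)\in L^2(\md s\otimes\md\PP)$. Also
$|f(s,0,0)|\le\beta_1(s)+\beta_2$, where $0\le\beta_1\in L^1(0,\infty)$ and
$\beta_2\ge0$ are deterministic.
\end{itemize}

Consider a pair $(Y,Z)$ on $[t,T]$ with $\md Y_s=-a_s\,\md s+Z_s\,\md B_s$,
where $Y,Z,a$ are progressively measurable, $\int_t^T|a_s|\,\md s<\infty$, and
$\E[\sup_s|Y_s|^2+\int_t^T|Z_s|^2\,\md s]<\infty$. We call it a
\emph{subsolution on} $A\in\cF_t$ if $a_s\le f(s,Y_s,Z_s)$ a.e.\ on
$[t,T]\times A$, and a \emph{supersolution on} $A$ if the opposite inequality
holds. When $A$ is not mentioned, $A=\Omega$. Our only BSDE estimate is the
following form of the classical comparison theorem (cf.\ \cite{EPQ}).

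\begin{proposition}\label{prop}
Assume {\bf(F1)}. Let $(Y,Z)$ be a subsolution and $(Y',Z')$ a supersolution
on $A$. If $Y_T-Y'_T\le c$ on $A$ for a constant $c\ge0$, then
\[
Y_s-Y'_s\le c\,e^{-\rho_0(T-s)}\quad\text{on }A,\qquad t\le s\le T.
\]
\end{proposition}

\begin{proof}
Put $\Delta_s=\mathbf 1_A(Y_s-Y'_s-ce^{-\rho_0(T-s)})$ and
$N=\mathbf 1_A(Z-Z')$, and write $\md\Delta_s=-k_s\,\md s+N_s\,\md B_s$. On
$\{\Delta>0\}$ we have $Y>Y'$, so {\bf(F1)} gives
$k\le-\rho_0\Delta+L_z|N|\le L_z|N|$. Since $\Delta_T^+=0$, It\^o's formula
yields
\[
e^{L_z^2s}\,\E\big[(\Delta_s^+)^2\big]
=-\E\int_s^Te^{L_z^2r}\mathbf 1_{\{\Delta_r>0\}}
\big(L_z^2\Delta_r^2-2\Delta_rk_r+|N_r|^2\big)\,\md r\le0 .\qedhere
\]
\end{proof}

We now solve \eqref{bsde} by truncation, as in \cite{BH,Ro,HW}. Set
\[
m(s):=\int_s^\infty\beta_1(r)\,\md r+\frac{\beta_2}{\rho_0},\qquad M:=m(0).
\]

\begin{lemma}\label{lem-bsde}
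Under {\bf(F1)} and {\bf(F2)}, equation \eqref{bsde} has a unique solution with
$Y$ bounded and $\E\int_t^T|Z_s|^2\,\md s<\infty$ for all $T$. It satisfies
$|Y_s|\le m(s)$. If two such generators agree a.e.\ on $[t,\infty)\times A$,
where $A\in\cF_t$, then the two processes $Y$ agree on $A$.
\end{lemma}

\begin{proof}
Uniqueness and the last assertion follow by letting $T\to\infty$ in
Proposition \ref{prop}.

On a bounded interval, a BSDE with Lipschitz generator and square integrable
terminal value and $f(\cdot,0,0)$ has a unique square integrable solution
\cite{PP}. For an integer $j>t$, let $Y^j$ be the solution on $[t,j]$ with
$Y^j_j=0$. By {\bf(F1)} and {\bf(F2)}, $f(s,m(s),0)\le\beta_1(s)$ and
$f(s,-m(s),0)\ge-\beta_1(s)$. So $(m,0)$ is a supersolution and $(-m,0)$ a
subsolution. Proposition \ref{prop} gives first $|Y^j|\le m$, and then
\[
|Y^{j'}_s-Y^j_s|\le Me^{-\rho_0(j-s)},\qquad t\le s\le j\le j'.
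\]
Hence $Y^j$ converges, uniformly in $\omega$ and locally uniformly in time, to
a continuous adapted process $Y$ with $|Y|\le m$. Fix $T>t$ and let
$(\widetilde Y,\widetilde Z)$ be the solution on $[t,T]$ with terminal value
$Y_T$. By Proposition \ref{prop},
$|\widetilde Y-Y^j|\le\|Y_T-Y^j_T\|_\infty\to0$, so $\widetilde Y=Y$ on
$[t,T]$. The integrand $\widetilde Z$ is determined by $Y$, so these integrands
are consistent as $T$ varies and define $Z$.
\end{proof}

\section{The Non-Autonomous Recursive Game and Its HJBI Equation}

Let $U$ and $V$ be nonempty compact metric spaces. For a stopping time
$S\ge t$, put $\lb t,S\rb=\{(s,\omega):t\le s\le S(\omega),\ s<\infty\}$. The
sign $\equiv$ denotes equality $\md s\otimes\md\PP$-a.e.

\begin{definition}
The sets $\cU_t$ and $\cV_t$ of \emph{admissible controls} of Players 1 and 2
consist of the progressively measurable processes on $[t,\infty)$ with values
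in $U$ and $V$, up to $\equiv$. A \emph{nonanticipative strategy} of Player 2
is a map $\beta:\cU_t\to\cV_t$ such that, for every stopping time $S\ge t$,
\[
u\equiv u'\ \text{on }\lb t,S\rb\quad\Longrightarrow\quad
\beta(u)\equiv\beta(u')\ \text{on }\lb t,S\rb .
\]
These maps form the set $\cB_t$. The set $\mathcal A_t$ of strategies
$\alpha:\cV_t\to\cU_t$ of Player 1 is defined symmetrically.
\end{definition}

The data are deterministic functions $b,\sigma$ on $\DD\times U\times V$ with
values in $\R^n$ and $\R^{n\times d}$, a real function $g$ on
$\DD\times\R\times\R^d\times U\times V$, and a discount rate $\rho$. We label
the assumptions as in \cite{HW}.
\begin{itemize}
\item[\bf(A3)] $\rho$ is continuous on $[0,\infty)$ and $\rho\ge\rho_0>0$.
\item[\bf(H1)] $b$ and $\sigma$ are bounded, continuous in $(s,u,v)$, and
Lipschitz in $x$ uniformly in $(s,u,v)$.
\item[\bf(H2)] $g(s,x,y,z,u,v)$ is continuous in $(s,u,v)$, nonincreasing in
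$y$, and Lipschitz in $x,y,z$ with constants $L_x,L_y,L_z$.
\item[\bf(H3)] $|g(s,x,0,0,u,v)|\le\beta_1(s)+\beta_2$, where
$0\le\beta_1\in L^1(0,\infty)$ and $\beta_2\ge0$.
\end{itemize}
They are in force from now on. Put
\[
G(s,x,y,z,u,v):=g(s,x,\rho(s)y,z,u,v)-\rho(s)y .
\]
The functions $b,\sigma,G$ are jointly continuous, and $G$ satisfies the
inequality in {\bf(F1)}. For $s$ in a bounded interval, $G$ is Lipschitz and of
linear growth in $(x,y,z)$, uniformly in $(s,u,v)$.

For $\xi\in L^2_t$ and $(u,v)\in\cU_t\times\cV_t$, let $X=X^{t,\xi;u,v}$ solve
\[
\md X_s=b(s,X_s,u_s,v_s)\,\md s+\sigma(s,X_s,u_s,v_s)\,\md B_s,\qquad X_t=\xi .
\]
The generator $f(s,y,z)=G(s,X_s,y,z,u_s,v_s)$ satisfies {\bf(F1)} and
{\bf(F2)}. Let $Y=Y^{t,\xi;u,v}$ be given by Lemma \ref{lem-bsde}, and define
the payoff $J(t,\xi;u,v):=Y_t$. That lemma and uniqueness for the SDE give
\begin{equation}\label{flow}
|J(t,\xi;u,v)|\le m(t),\qquad Y_T=J(T,X_T;u,v)\quad(T\ge t),
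\end{equation}
where controls are restricted to $[T,\infty)$ without change of notation.

The state and the payoff depend locally on their data. Regard $\xi$ as a
process constant in time, so that $\xi\equiv\xi'$ on $\lb t,S\rb$ means
$\xi=\xi'$ on $\{S>t\}$. For $T\ge t$ and $A\in\cF_t$,
\begin{align}
(\xi,u,v)\equiv(\xi',u',v')\text{ on }\lb t,S\rb
&\ \Longrightarrow\
X_T^{t,\xi;u,v}=X_T^{t,\xi';u',v'}\text{ on }\{S>T\},\label{locX}\\
(u,v)\equiv(u',v')\text{ on }[t,\infty)\times A
&\ \Longrightarrow\
J(t,\xi;u,v)=J(t,\xi;u',v')\text{ on }A.\label{locJ}
\end{align}
Indeed, \eqref{locX} is pathwise uniqueness: apply Gronwall's lemma to
$\E[\mathbf 1_{\{S>t\}}|X_{s\wedge S}-X'_{s\wedge S}|^2]$, where $X,X'$ are the
two states. For \eqref{locJ}, use \eqref{locX} with $S=\infty$ on $A$ and $S=t$
off $A$, and then the last assertion of Lemma \ref{lem-bsde}.

The lower and upper values of the game are the random variables
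\[
\underline W(t,x)=\essinf_{\beta\in\cB_t}\esssup_{u\in\cU_t}J(t,x;u,\beta(u)),
\qquad
\overline W(t,x)=\esssup_{\alpha\in\mathcal A_t}\essinf_{v\in\cV_t}
J(t,x;\alpha(v),v).
\]
With $b,\sigma$ evaluated at $(t,x,u,v)$, let
\[
H^{u,v}(t,x,y,p,Q):=\tfrac12\tr(\sigma\sigma^\top Q)+b\cdot p
+G(t,x,y,p\sigma,u,v),\qquad H:=\sup_{u\in U}\inf_{v\in V}H^{u,v}.
\]
The function $H$ is continuous. In the notation of \cite{HW} it equals
$\underline H-\rho(t)y$. The lower HJBI equation is
\begin{equation}\label{hjbi}
\left\{
\begin{aligned}
&\partial_tW+H(t,x,W,DW,D^2W)=0\quad\text{on }\DD,\\
&\lim_{T\to\infty}e^{-\int_0^T\rho(r)\,\md r}\,W(T,x)=0
\quad\text{uniformly in }x .
\end{aligned}\right.
\end{equation}
By {\bf(A3)}, every bounded function satisfies the second line, so it can be
left out of the next definition.

\begin{definition}
A bounded upper (resp.\ lower) semicontinuous function $w$ on $\DD$ is a
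\emph{viscosity subsolution} (resp.\ \emph{supersolution}) of \eqref{hjbi} if
\[
\partial_t\varphi+H(t,x,w,D\varphi,D^2\varphi)\ge0\qquad(\text{resp.}\le0)
\]
at every local maximum (resp.\ minimum) point of $w-\varphi$ in $\DD$, for all
$\varphi\in C^3_{l,b}(\DD)$. Points with $t=0$ are included. A \emph{viscosity
solution} is a function with both properties.
\end{definition}

\begin{theorem}\label{main}
Assume {\bf(A3)} and {\bf(H1)}--{\bf(H3)}. Then $\underline W$ is
deterministic, lies in $C_b(\DD)$, and is the only viscosity solution of
\eqref{hjbi} in $C_b(\DD)$. If $\beta_2=0$, then also $\underline W(T,x)\to0$
as $T\to\infty$, uniformly in $x$.
\end{theorem}

In the proof, Player 2 is allowed to see a random initial state. A
\emph{response} at time $t$ is a map $\gamma:L^2_t\times\cU_t\to\cV_t$ that is
nonanticipative in the pair $(\xi,u)$: for every stopping time $S\ge t$, if
$(\xi,u)\equiv(\xi',u')$ on $\lb t,S\rb$, then
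$\gamma(\xi,u)\equiv\gamma(\xi',u')$ on $\lb t,S\rb$. In particular
$\gamma(\xi,\cdot)\in\cB_t$ for each $\xi$.

\begin{definition}\label{guar}
Let $O\subset\DD$ be open and $c\in\R$.
\begin{itemize}
\item[(i)] \emph{Player 2 guarantees $c$ on $O$} if at every time $t$ there is
a response $\gamma$ such that, for all $\xi\in L^2_t$ and $u\in\cU_t$,
\[
J(t,\xi;u,\gamma(\xi,u))\le c\quad\text{on }\{(t,\xi)\in O\}.
\]
\item[(ii)] \emph{Player 1 guarantees $c$ on $O$} if for all $t$,
$\xi\in L^2_t$ and $\beta\in\cB_t$ there is $u\in\cU_t$ such that
\[
J(t,\xi;u,\beta(u))\ge c\quad\text{on }\{(t,\xi)\in O\}.
\]
\end{itemize}
For $(t,x)\in\DD$ we set
\begin{align*}
W^+(t,x)&:=\inf\{c:\text{Player 2 guarantees $c$ on some open }O\ni(t,x)\},\\
W^-(t,x)&:=\sup\{c:\text{Player 1 guarantees $c$ on some open }O\ni(t,x)\}.
\end{align*}
\end{definition}

Local guarantees can be pasted together at a deterministic time.

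\begin{lemma}\label{paste}
Let $0\le t<T$, and let $\ell:\R^n\to\R$ be continuous.
\begin{itemize}
\item[\rm(i)] Suppose that $\ell>W^+(T,\cdot)$ and that $\psi:U\to V$ is Borel.
There is a response $\gamma$ at time $t$ such that, for all $\xi$ and $u$, the
control $v=\gamma(\xi,u)$ equals $\psi(u)$ on $[t,T)$ and
$Y_T^{t,\xi;u,v}\le\ell(X_T^{t,\xi;u,v})$.
\item[\rm(ii)] Suppose that $\ell<W^-(T,\cdot)$ and that $\bar u\in U$. For all
$\xi\in L^2_t$ and $\beta\in\cB_t$ there is $u\in\cU_t$, equal to $\bar u$ on
$[t,T)$, such that $Y_T^{t,\xi;u,\beta(u)}\ge\ell(X_T^{t,\xi;u,\beta(u)})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For each $x$, Player 2 guarantees some $c<\ell(x)$ on an open set
$O\ni(T,x)$. The set $\{x':(T,x')\in O,\ c<\ell(x')\}$ is an open neighbourhood
of $x$, and countably many such sets cover $\R^n$. So there are a countable
Borel partition $(E_i)$ of $\R^n$ and levels $c_i$, guaranteed on open sets
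$O_i\supset\{T\}\times E_i$, with $c_i<\ell$ on $E_i$. Let $\gamma_i$ be the
corresponding responses at time $T$. With $\eta:=X_T^{t,\xi;u,\psi(u)}$, define
\[
\gamma(\xi,u)_s:=
\begin{cases}
\psi(u_s),&t\le s<T,\\
\gamma_i(\eta,u)_s,&s\ge T,\ \eta\in E_i .
\end{cases}
\]
If $(\xi,u)\equiv(\xi',u')$ on $\lb t,S\rb$, then $\eta=\eta'$ on $\{S>T\}$ by
\eqref{locX}. The same index $i$ is therefore selected on $\{S>T\}$, and
$(\eta,u)\equiv(\eta',u')$ on $\lb T,S\vee T\rb$. As each $\gamma_i$ is a
response, so is $\gamma$. Finally $X_T=\eta$, and on $\{\eta\in E_i\}$
properties \eqref{flow} and \eqref{locJ} give
$Y_T=J(T,\eta;u,\gamma_i(\eta,u))\le c_i<\ell(\eta)$.

(ii) Choose $E_i,O_i,c_i$ in the same way, now with $c_i>\ell$ on $E_i$ and
$c_i$ guaranteed by Player 1. For $u'\in\cU_T$, let $\bar u\oplus u'$ equal
$\bar u$ on $[t,T)$ and $u'$ afterwards. Since $\beta$ is nonanticipative, the
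restriction of $\beta(\bar u\oplus u')$ to $[t,T]$ does not depend on $u'$, and
hence neither does the state $\eta$ at time $T$. For the same reason
$\beta'(u'):=\beta(\bar u\oplus u')|_{[T,\infty)}$ defines an element of
$\cB_T$. Pick $u^i\in\cU_T$ with
\[
J(T,\eta;u^i,\beta'(u^i))\ge c_i\quad\text{on }A_i:=\{\eta\in E_i\},
\]
and let $u'=u^i$ on $A_i$. The stopping time equal to $\infty$ on $A_i$ and to
$T$ elsewhere shows that $\beta'(u')\equiv\beta'(u^i)$ on
$[T,\infty)\times A_i$. For $u=\bar u\oplus u'$, properties \eqref{flow} and
\eqref{locJ} now give $Y_T\ge c_i>\ell(\eta)$ on $A_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1. The functions $W^\pm$ enclose the value.}
By \eqref{flow}, Player 2 guarantees $M$ and Player 1 guarantees $-M$ on all of
$\DD$. Taking $\xi=x$ in Definition \ref{guar}, we get
\begin{equation}\label{squeeze}
-M\le W^-(t,x)\le\underline W(t,x)\le W^+(t,x)\le M\qquad\text{a.s.}
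\end{equation}
The set $\{W^+<a\}$ is the union of the open sets on which Player 2 guarantees
a level below $a$. So $W^+$ is upper semicontinuous, and likewise $W^-$ is
lower semicontinuous.

\medskip\noindent
\emph{Step 2. $W^+$ is a viscosity subsolution.}
For smooth $\varphi$ write
\[
F^{u,v}\varphi:=\partial_t\varphi+H^{u,v}(t,x,\varphi,D\varphi,D^2\varphi).
\]
Let $W^+-\varphi$ have a local maximum at $(t_0,x_0)$. Adding a constant, we
may assume that $\varphi(t_0,x_0)=W^+(t_0,x_0)$. Replace $\varphi$ by
$\zeta\varphi+(1-\zeta)M$, where $\zeta$ is a smooth cutoff with small support,
equal to $1$ near $(t_0,x_0)$. Then $\varphi$ is bounded and $\varphi\ge W^+$
on all of $\DD$.

Suppose that $\sup_u\inf_vF^{u,v}\varphi(t_0,x_0)<-3\theta$ for some
$\theta>0$. The open sets $\{u:F^{u,v}\varphi(t_0,x_0)<-3\theta\}$, $v\in V$,
cover $U$. A finite subcover gives a Borel map $\psi:U\to V$ with
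$F^{u,\psi(u)}\varphi(t_0,x_0)<-3\theta$ for all $u$. By uniform continuity on
compact sets, there is $\delta>0$ such that $F^{u,\psi(u)}\varphi\le-2\theta$
for all $u$ when $|t-t_0|\le\delta$ and $|x-x_0|\le\delta$. For
$|t-t_0|\le\delta$, the functions $F^{u,v}\varphi$ grow at most linearly in
$x$, uniformly in $(t,u,v)$. Hence, for $K$ large,
\begin{equation}\label{chi}
F^{u,\psi(u)}\varphi\le\chi-\theta\quad\text{for }|t-t_0|\le\delta,\ x\in\R^n,
\qquad\text{where }\chi(x):=K\big(\langle x-x_0\rangle-1\big)-\theta .
\end{equation}
For $0<h\le\delta$, put
\[
T:=t_0+h,\qquad \eps:=h\theta/3,\qquad
\Phi(t,x):=\varphi(t,x)+(T-t)\chi(x).
\]
The functions $b,\sigma,D\chi,D^2\chi$ are bounded and $\chi\ge-\theta$. Also
$G$ is nonincreasing in $y$, and Lipschitz in $(y,z)$ for $t\le t_0+\delta$.
Therefore
\[
F^{u,v}\Phi\le F^{u,v}\varphi-\chi+C(T-t)\qquad\text{for }t\le T,
\]
with $C$ independent of $h,t,x,u,v$. Fix $h$ with $2Ch\le\theta$. Then
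\eqref{chi} gives
\begin{equation}\label{strip}
F^{u,\psi(u)}\Phi\le0\quad\text{on }\Sigma:=\{(t,x)\in\DD:|t-t_0|<h\},
\qquad u\in U .
\end{equation}

Let $t\ge0$ with $|t-t_0|<h$, and take the response $\gamma$ of Lemma
\ref{paste}(i) for $\ell=\varphi(T,\cdot)+\eps$. For any $\xi$ and $u$, and
$v=\gamma(\xi,u)$, we have $Y_T\le\Phi(T,X_T)+\eps$. By It\^o's formula and
\eqref{strip}, the pair
$\big(\Phi(s,X_s),\,D\Phi(s,X_s)\sigma(s,X_s,u_s,v_s)\big)$ is a supersolution
on $[t,T]$ of the BSDE solved by $Y$. Proposition \ref{prop} yields
\[
J(t,\xi;u,\gamma(\xi,u))\le\Phi(t,\xi)+\eps .
\]
Thus Player 2 guarantees $W^+(t_0,x_0)-\eps$ on the open set
$O=\Sigma\cap\{\Phi<W^+(t_0,x_0)-2\eps\}$, the requirement being empty when
$|t-t_0|\ge h$. But $\Phi(t_0,x_0)=W^+(t_0,x_0)-3\eps$, so $(t_0,x_0)\in O$.
This contradicts the definition of $W^+$.

\medskip\noindent
\emph{Step 3. $W^-$ is a viscosity supersolution.}
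After a cutoff with $-M$ in place of $M$, the test function $\varphi$ is
bounded, and $\varphi\le W^-$ on $\DD$ with equality at $(t_0,x_0)$. If the
supersolution inequality fails, there are $\theta>0$ and $\bar u\in U$ with
$F^{\bar u,v}\varphi(t_0,x_0)>3\theta$ for all $v$. Choosing $\delta$ and $K$
as in Step 2, we get $F^{\bar u,v}\varphi\ge\theta-\chi$ for
$|t-t_0|\le\delta$. For small $h$, and with $T,\eps,\Sigma$ as before, the
function $\Phi:=\varphi-(T-t)\chi$ satisfies
\[
F^{\bar u,v}\Phi\ge F^{\bar u,v}\varphi+\chi-C(T-t)\ge0
\quad\text{on }\Sigma,\qquad v\in V .
\]
Given $t\ge0$ with $|t-t_0|<h$, $\xi\in L^2_t$ and $\beta\in\cB_t$, take the
control $u$ of Lemma \ref{paste}(ii) for $\ell=\varphi(T,\cdot)-\eps$. Now
$\Phi(s,X_s)$ gives a subsolution of the BSDE on $[t,T]$, and
$\Phi(T,X_T)\le Y_T+\eps$. By Proposition \ref{prop},
$J(t,\xi;u,\beta(u))\ge\Phi(t,\xi)-\eps$. So Player 1 guarantees
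$W^-(t_0,x_0)+\eps$ on $\Sigma\cap\{\Phi>W^-(t_0,x_0)+2\eps\}$. This open set
contains $(t_0,x_0)$, which contradicts the definition of $W^-$.

\medskip\noindent
\emph{Step 4. Conclusion.}
Theorem \ref{comp} below gives $W^+\le W^-$. By \eqref{squeeze},
$\underline W(t,x)=W^+(t,x)=W^-(t,x)$ a.s.\ for every $(t,x)$. This common
function is deterministic and bounded, continuous by Step 1, and a viscosity
solution by Steps 2 and 3. Theorem \ref{comp} also gives uniqueness. Lastly
$|\underline W(T,x)|\le m(T)$ by \eqref{flow}, and $m(T)\to0$ when
$\beta_2=0$.
\end{proof}

\begin{theorem}\label{comp}
Assume {\bf(A3)}, {\bf(H1)} and {\bf(H2)}. If $w_1$ is a bounded upper
semicontinuous viscosity subsolution of \eqref{hjbi} and $w_2$ is a bounded
lower semicontinuous viscosity supersolution, then $w_1\le w_2$ on $\DD$.
\end{theorem}

We use the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} on the locally compact
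set $\DD\subset\R^{1+n}$. It states the following. Let $w$ and $-w'$ be upper
semicontinuous on $\DD$, let $\Psi$ be $C^2$, and let
$w(z)-w'(z')-\Psi(z,z')$ have a maximum over $\DD^2$ at $(z,z')$. Then for each
$\kappa>0$ there are symmetric matrices $P,P'$ such that, with the derivatives
of $\Psi$ taken at $(z,z')$,
\begin{gather*}
(D_z\Psi,P)\in\overline J^{2,+}_{\DD}w(z),\qquad
(-D_{z'}\Psi,P')\in\overline J^{2,-}_{\DD}w'(z'),\\
\operatorname{diag}(P,-P')\le D^2\Psi+\kappa(D^2\Psi)^2 .
\end{gather*}
The viscosity inequalities extend to these closed semijets, because $H$ is
continuous and quadratic polynomials agree locally with test functions.

\begin{proof}
Fix $\delta>0$, and put $q(t,x)=t+\langle x\rangle$ and $w=w_1-\delta q$. The
function $H$ is nonincreasing in $y$ and uniformly Lipschitz in $(p,Q)$, and
$0\le q\in C^3_{l,b}(\DD)$. So $w$ satisfies
$\partial_tw+H(t,x,w,Dw,D^2w)\ge-C_0\delta$ in the viscosity sense, with $C_0$
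independent of $\delta$. It is enough to prove that
\[
\Lambda:=\sup_{\DD}(w-w_2)\le C_0\delta/\rho_0 ,
\]
since we can then let $\delta\downarrow0$. We may assume that $\Lambda>0$.

For $j,k\ge1$, let $(t,x,t',x')$ maximize
\[
w(t,x)-w_2(t',x')-\tfrac j2|t-t'|^2-\tfrac k2|x-x'|^2
\]
over $\DD^2$. The maximum is at least $\Lambda$. Since $w_1,w_2$ are bounded
and $q\to\infty$ at infinity, maximizers exist and lie in a compact set
independent of $j,k$, and $j|t-t'|^2$ is bounded. Apply the Crandall--Ishii
lemma with $\kappa=1/k$, and let $Q,Q'$ be the spatial blocks of $P,P'$. Then
$Qe\cdot e-Q'e'\cdot e'\le3k|e-e'|^2$ for all $e,e'\in\R^n$. With
$a=j(t-t')$, $p=k(x-x')$ and $r=w_2(t',x')$, we also have
\[
a+H(t,x,w(t,x),p,Q)\ge-C_0\delta,\qquad a+H(t',x',r,p,Q')\le0 .
\]
Subtract, and use $w(t,x)\ge r+\Lambda$ together with the inequality
{\bf(F1)} for $G$. This gives
\begin{align*}
\rho_0\Lambda-C_0\delta
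&\le H(t,x,r,p,Q)-H(t',x',r,p,Q')\\
&\le\sup_{u,v}\Big\{\tfrac{3k}2|\sigma-\sigma'|^2+|p|\,|b-b'|
+G(t,x,r,p\sigma,u,v)-G(t',x',r,p\sigma',u,v)\Big\},
\end{align*}
where $b,\sigma$ are evaluated at $(t,x,u,v)$ and $b',\sigma'$ at
$(t',x',u,v)$.

Keep $k$ fixed and let $j\to\infty$. Along a subsequence, $r$ converges and the
maximizers tend to a point $(t_k,x_k,t_k,x'_k)$. Uniform continuity on compact
sets and the Lipschitz conditions give
\begin{equation}\label{last}
\rho_0\Lambda-C_0\delta\le C\big(k|x_k-x'_k|^2+|x_k-x'_k|\big),
\end{equation}
with $C$ independent of $k$. Semicontinuity gives
\[
\tfrac k2|x_k-x'_k|^2\le w(t_k,x_k)-w_2(t_k,x'_k)-\Lambda .
\]
The right side is bounded above, so $x_k-x'_k\to0$ as $k\to\infty$. By
compactness, semicontinuity and the definition of $\Lambda$, its upper limit is
then at most $0$. Hence $k|x_k-x'_k|^2\to0$, and \eqref{last} yields
$\rho_0\Lambda\le C_0\delta$.
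\end{proof}

\begin{corollary}
Under {\bf(A3)} and {\bf(H1)}--{\bf(H3)}, Theorem \ref{main} holds for
$\overline W$, with $H$ replaced by $\inf_v\sup_uH^{u,v}$. If the two
Hamiltonians coincide (the Isaacs condition), then
$\underline W=\overline W$.
\end{corollary}

\begin{proof}
Exchange the players and replace $g$ by $-g(s,x,-y,-z,u,v)$. The assumptions
are preserved and the payoff changes sign, so the lower value of the new game
is $-\overline W$. Its Hamiltonian at $(y,p,Q)$ is
$-\inf_v\sup_uH^{u,v}(t,x,-y,-p,-Q)$. Theorem \ref{main} for this game gives
the first assertion, and uniqueness gives the second.
\end{proof}

\begin{remark}
Theorem 3.5 of \cite{HW} is Theorem \ref{main} with one more hypothesis, a
dissipativity condition {\bf(H4)} on $b$ and $\sigma$. That condition serves in
\cite{HW} to show that the payoff is Lipschitz in the initial state. The
Lipschitz estimate is not part of the theorem, and it is neither used nor
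claimed here.
\end{remark}

\end{document}
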